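# Heavy Over-Parameterization in Mild Quantum Memory: The Sample Complexity of Asymmetric Tensor PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Asymmetric Tensor PCA (ATPCA) of order $k$ and dimension $d$, a one-pass algorithm with $S$ bits of memory needs about $d^k/S$ samples. Ding, Lin and Fang attain this bound at $S\approx d^2$ by mild over-parameterization. On a classical machine, parameters and memory are the same resource. We separate them by letting the memory consist of qubits while the data stay classical. For every $k\ge4$ and $S=d^s$ with $s<\lfloor k/2\rfloor$, we show that the optimal one-pass sample complexity is $d^{\nu(s)\pm o(1)}$, where
$$\nu(s)=\min_{b\in\mathbb Z}\max\Big\{\frac{k+b-s}{2},\ \frac{3k-b-2s}{3}\Big\}\in\Big[\frac{4k-3s}{5},\ \frac{4k-3s+1}{5}\Big].$$
This holds for detection, and for recovery when $s\ge1$. The exponent is always below the classical value $k-s$. The algorithm trains a heavily over-parameterized linear model whose memory cost is governed by its norm rather than its dimension. The lower bound covers all one-pass quantum algorithms. As a consequence, polylogarithmically many qubits detect the signal at a sample size where classical algorithms need polynomially many bits.

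## 1 Introduction

ATPCA asks for unit vectors $v_1,\dots,v_k\in\mathbb R^d$, given $N$ noisy copies of $v_1\otimes\cdots\otimes v_k$. At constant signal-to-noise ratio (SNR), about $d$ samples suffice statistically, while known polynomial-time methods use about $d^{k/2}$ [MR14]. Limited memory makes the problem much harder. Dudeja and Hsu [DH24] proved that a single pass with $S$ bits requires
$$N\cdot S\ge d^{k-o(1)}.\tag{1}$$
For even $k$, Ding, Lin and Fang [DLF26] match (1) at $S\approx d^2$ by replacing pairs of vectors with matrices. They allow only *mild* over-parameterization, because a model with $d^{\Omega(k)}$ parameters does not fit in a memory whose exponent is independent of $k$.

Is the sample size then limited by the number of parameters, or by the information that the state can hold? With bits the two cannot be told apart. With qubits they can: a state of $S$ qubits has exponentially many amplitudes but yields at most $S$ bits. We therefore ask:

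> *How many samples does one pass need when the $S$ bits are replaced by $S$ qubits?*

One might expect no change. The bound (1) is an information bound. Moreover, turning classical samples into $Q$ coherent queries costs a factor $Q^2$ in samples [ZZN+26], which cancels a Grover speedup. We show that the answer does change: under mild memory, the exponent $k-O(1)$ becomes $4k/5-O(1)$.

The algorithm rests on three ideas.

1. **Memory charged by norm.** A non-expansive affine recursion can be stored in a number of qubits proportional to its squared norm, up to logarithms.
2. **Pumping and filtering.** Weak updates add up linearly in the signal direction, while a data-driven filter removes the noise that they bring.
3. **A tower of unbalanced unfoldings.** The filter links tensors of increasing order, so that it disturbs the signal much less than it disturbs the noise.

The contributions are as follows.

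- **Algorithm.** We give, to our knowledge, the first one-pass algorithm for ATPCA that beats (1). It does so for every $k\ge4$ and every memory exponent below $\lfloor k/2\rfloor$.
- **Theory.** We prove a matching lower bound on the exponent for arbitrary quantum updates. Thus additional parameters help even when the capacity of the state is fixed, and we determine by how much.

**Notations.** We write $n=d^k$, $v_A=\bigotimes_{i\in A}v_i$, and $\|\cdot\|$ for Euclidean and operator norms. The symbols $\lesssim$ and $C$ hide constants that depend only on fixed parameters. $\widetilde O$ hides powers of $\log d$. We write $X\lessapprox Y$ if $X\lesssim d^\epsilon Y$ for every fixed $\epsilon>0$.

## 2 Problem Setup

### 2.1 Problem Formulation

The samples are i.i.d. tensors $\mathbf T^{(t)}=\lambda\theta+\mathbf E^{(t)}$, where $\theta=v_1\otimes\cdots\otimes v_k$.

**Problem 1.** *Recovery* asks for unit vectors $\hat v_i$ with $\max_i\min_\pm\|\hat v_i\pm v_i\|=o(1)$. *Detection* asks to distinguish the model from pure noise. In both cases the algorithm must succeed with probability at least $2/3$, whatever the factors are.

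### 2.2 Model Assumptions

**Assumption 1.** The order $k\ge4$ and the known SNR $\lambda>0$ are fixed, and $d\to\infty$. The noise entries are independent standard Gaussians.

This is the regime in which (1) was proved. The upper bound of [DLF26] allows more general noise and SNR.

### 2.3 Algorithm Constraints

**Definition 1.** An *$(N,S)$-algorithm* has a register of $S$ qubits with a fixed initial state. When the $t$-th sample is $x$, it applies a quantum channel $\Phi_{t,x}$, measurable in $x$. After $N$ samples it measures the register.

Stored classical data and stored randomness count toward $S$. With classical channels, this is the one-pass model of [DH24, DLF26]. As in that model, computation within one update is not charged. We make no claim about gate complexity.

## 3 Algorithm

We describe the algorithm for $\lambda=1$. For another fixed value, divide the samples by $\lambda$, which changes only constants.

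### 3.1 Memory Charged by Norm

**Lemma 1.** Let $a^{(0)}=0$ and $a^{(t)}=C_ta^{(t-1)}+h_t\in\mathbb R^m$, with $\|C_t\|\le1$. Given $\mathcal E$, there are channels on $O((\mathcal E+\log(Nd))\log m)$ qubits, the $t$-th depending only on $(C_t,h_t)$, with the following property. If $\max_t\|a^{(t)}\|^2\le\mathcal E$, then a final measurement is within total variation $1/d$ of independent Poisson counts with means $(a^{(N)}_j)^2$, $j\in[m]$.

The lemma uses coherent states, following [AL14]. Everything else in the algorithm is a classical linear recursion.

### 3.2 Tower Parameterization

Fix an integer $b$ with $k/2\le b\le k-1$. Put $D_1=d^{k-b}$ and $D_2=d^b$. Partition $[k]$ into sets $A_0,A_1,A_*$ with $|A_0|=|A_1|=k-b$. Let $u_\ell=v_{A_{\ell\bmod2}}$ and $H=\lfloor\log_2D_1\rfloor-1$. For $0\le\ell\le H$, define
$$\mathcal H_\ell=\mathbb R^{D_1}\otimes(\mathbb R^{D_2/D_1})^{\otimes\ell},\qquad w_\ell=u_\ell\otimes v_{A_*}^{\otimes\ell}\in\mathcal H_\ell .$$
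The parameter is $a=(a_0,\dots,a_H)$ with $a_\ell\in\mathcal H_\ell$. When $b>k/2$, it has $d^{\Theta(\log d)}$ coordinates.

A sample defines maps $T_\ell:\mathcal H_\ell\to\mathcal H_{\ell+1}$. The map $T_\ell$ contracts the modes $A_{\ell\bmod 2}$ of the sample against the first factor of $\mathcal H_\ell$ and outputs the other $b$ modes. It acts as the identity on the remaining $\ell$ factors. Hence
$$(\mathbb ET_\ell)w_\ell=w_{\ell+1},\qquad(\mathbb ET_\ell)^\top w_{\ell+1}=w_\ell .$$

The filter uses a scratch vector $c\in\mathcal H_\ell$ and the skew-symmetric operator
$$G(a_\ell,c,a_{\ell+1})=(-c,\ a_\ell-T_\ell^\top a_{\ell+1},\ T_\ell c).$$
Its mean annihilates $(w_\ell,0,w_{\ell+1})$.

### 3.3 Pumping and Filtering

**Algorithm 1 (Pump and Filter).** *Input:* a probe $g\in\mathcal H_1=\mathbb R^{D_2}$ and integers $R,L$. Set $a=0$, $\omega=\pi/(2L)$ and $m_0=\lceil2H\log D_1\rceil$.

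For $j=1,\dots,R+m_0$:

1. **Pump** (only if $j\le R$). For each of $L$ fresh samples, set $a_0\leftarrow a_0+T_0^\top g/(RL)$.
2. **Filter.** Draw $\ell$ uniformly from $\{0,\dots,H-1\}$ and set $c=0$. For each of $L$ fresh samples, apply $\exp(\omega G)$ to $(a_\ell,c,a_{\ell+1})$. Discard $c$.

*Output:* $\hat m(g)$, the square root of the total count in Lemma 1.

Several probes are processed together by applying Lemma 1 to the direct sum of their parameters, using the same samples and levels. The output estimates $|\langle g,w_1\rangle|$ up to a common factor. Detection uses a constant number of probes. Recovery uses $O(\log d)$ runs with increasingly well aligned probes.

## 4 Main Results

### 4.1 The Optimal Exponent

Let $\nu(s)$ be as in the abstract.

**Lemma 2.** Let $0\le s<\lfloor k/2\rfloor$. Then
$$\frac{4k-3s}5\le\nu(s)\le\frac{4k-3s+1}5,\qquad\nu(s)<k-s,\qquad4\nu(s)+3s-3k\le\lceil k/2\rceil .$$
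The minimum defining $\nu(s)$ is attained at some $b$ with $k/2\le b<k-s$.

*Proof.* The two affine functions of $b$ cross at $b^*=(3k-s)/5$, at height $(4k-3s)/5$. Their slopes are $1/2$ and $-1/3$. So the integer $b\in(b^*-\frac35,b^*+\frac25]$ is a minimizer, and it loses at most $1/5$. The bound on $s$ gives $b\ge k/2$. The second and third inequalities follow by substituting $\lceil k/2\rceil$ for $b$. Finally, $(k+b-s)/2\le\nu(s)<k-s$ gives $b<k-s$. ∎

### 4.2 Recovery and Detection Guarantees

**Theorem 1 (Upper bound).** Fix $0\le s<\lfloor k/2\rfloor$. Detection is possible with $\widetilde O(d^s)$ qubits and $\widetilde O(d^{\nu(s)})$ samples. If $s\ge1$, recovery is possible with the same resources.

**Theorem 2 (Lower bound).** Fix $0<s<\lfloor k/2\rfloor$. Every $(N,S)$-algorithm with $S\le d^s$ that solves detection or recovery has $N\ge d^{\nu(s)-o(1)}$.

Since $\nu$ is continuous, Theorem 2 extends to $S\le d^{s+o(1)}$, including $s=0$. The two theorems therefore match.

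| Order $k$ | 4 | 6 | 8 | 10 | 14 |
|---|---|---|---|---|---|
| Classical lower bound, $s=1$ | 3 | 5 | 7 | 9 | 13 |
| Quantum optimum, $s=1$ | 8/3 | 13/3 | 6 | 15/2 | 32/3 |
| Classical optimum, $s=2$ | – | 4 | 6 | 8 | 12 |
| Quantum optimum, $s=2$ | – | 11/3 | 16/3 | 7 | 10 |

**Corollary 1 (Exponential separation).** Detection is possible with $\widetilde O(d^{(4k+1)/5})$ samples and polylogarithmically many qubits. At that sample size, a classical one-pass algorithm needs $d^{(k-1)/5-o(1)}$ bits.

**Shape of the optimal model.** The optimal unfolding is unbalanced, with about $3k/5$ modes on one side. For even $k$, the usual balanced unfolding gives only $(5k-4s)/6$ in Algorithm 1.

**Limits of quantum memory.** For fixed $s$ and large $k$, the exponent stays far above $k/2$. Mild quantum memory thus does not reach the sample size of unrestricted spectral methods.

## 5 Proof Sketch

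**Upper bound.** Let $L$ be the time that noise survives in the parameter. A signal accumulated over $N$ samples reaches unit norm while the noise has squared norm about $d^kL/N^2$. So we need $N^2S\approx d^kL$.

The filter imposes two conditions. It must push only a small fraction of the noise up the tower, which requires $L\gg d^b$. It must also preserve the signal over $N/L$ calls, which requires $L^2\gg Nd^{k-b}$. These conditions give the two terms in $\nu(s)$.

**Lower bound.** We expand the difference between the signal and noise distributions in the effects of single samples. The first-order effect of $L$ samples has squared length $O(LS/d^k)$.

A later sample multiplies this effect by the signal $\theta$. Under a product prior, that multiplication lowers the Fourier degree in some factors and raises it in the others. If many factors are lowered, we charge the term to the variance of the final test. If few are lowered, we charge it to the decay of the first-order information. Both budgets are finite, and they reproduce the two conditions on the filter.

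---

## A Organization

Appendix B reviews related work. Appendices C and D prove Theorem 1. Appendix E contains the technical lemmas for the lower bound. Appendix F proves Theorem 2 and Corollary 1.

## B Related Work

**Memory bounds.** The closest works are [DH24] and [DLF26]. Related classical bounds for planted signals appear in [BGM+16, GHPS26]. For parity learning, memory–sample lower bounds persist with quantum memory [LRZ23, Par27].

**Quantum streaming.** Exponential space advantages are known for graph streams [KPV24], for random inputs or orders [BDJ26, Vor26], and for learning from samples [ZZN+26]. The general separation in [ZZN+26] starts from a super-quadratic query advantage, and their PCA task assumes a guiding vector. Our algorithm starts without one. Hastings [Has20] obtains quantum savings in time and space for tensor PCA, with repeated access to the tensor. Search with faulty or lossy queries is studied in [RS08, WAS+26].

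**Borrowed tools.** Applying one small rotation per sample comes from [Cam19, ZZN+26]. The vector protected by our filter is a *dark state*, as in coherent population trapping [Ari96]. Lemma 12 adapts the Fisher information bounds of [BHÖ20]. Lemma 7(a) is a form of the Haagerup–Thorbjørnsen inequality [HT99], proved using [Buc01].

## C Analysis of Algorithm 1

### C.1 Proof of Lemma 1

For $a\in\mathbb R^m$, let $|a\rangle=e^{-\|a\|^2/2}\bigoplus_{j\ge0}a^{\otimes j}/\sqrt{j!}$ in the symmetric Fock space. Then $\langle a|a'\rangle=e^{-\|a-a'\|^2/2}$. Measuring the occupation numbers of $|a\rangle$ gives the stated Poisson counts.

The map $a\mapsto(C_ta+h_t,\,(I-C_t^\top C_t)^{1/2}a)$ preserves distances. Hence
$$|a\rangle\mapsto|C_ta+h_t\rangle\otimes|(I-C_t^\top C_t)^{1/2}a\rangle$$
extends to an isometry. Apply it and discard the second factor. Then test whether $j\le M:=\lceil2e\mathcal E+C\log(Nd)\rceil$, and reset the state if the test fails.

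The retained space has dimension at most $(m+1)^M$. On the ideal state, the test fails with probability at most $2^{-M}$, so it changes that state by $O(2^{-M/2})$ in trace distance. Channels contract trace distance, so these errors add over the $N$ steps. ∎

### C.2 The Filter

Assume $L\ge CHD_2$. The filter calls act on $a$ by i.i.d. random contractions $F_1,F_2,\dots$; write $F$ for one of them.

Fix the level $\ell$ and write $e=a_{\ell+1}$. Split $G=G_0+G_1$ into its mean and noise. Put $U=e^{\omega G}$ and $U_0=e^{\omega G_0}$, and let $I_c,I_e$ project onto the registers $c,e$. Then
$$\mathsf D:=\mathbb EG_1^\top G_1=D_2I_c+D_1I_e,\qquad\|G_0\|\le2,\qquad\mathbb E\|G_1\|^4\lesssim D_2^2 .$$
Terms of odd degree in $G_1$ have mean zero, and $\omega D_2\lesssim1$. Taylor expansion with a fourth-order remainder therefore gives, for symmetric $X$,
$$\begin{aligned}\mathbb EU&=U_0-\tfrac12\omega^2\mathsf D+O(\omega^3D_2),\\ \mathbb EU^\top XU&=U_0^\top XU_0+\omega^2\mathcal L(X)+O(\omega^3D_2\|X\|),\end{aligned}\tag{2}$$
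where $\mathcal L(X)=\mathbb EG_1^\top XG_1-\frac12(X\mathsf D+\mathsf DX)$.

**Lemma 3 (The signal survives).** Let $w=(w_0,\dots,w_H)/\sqrt{H+1}$. Then $\mathbb E\|F_1^\top\cdots F_m^\top w-w\|^2\lesssim mD_1/L$.

*Proof.* We have $G_0w=0$ and $I_cw=0$. By (2), $\|\mathbb EU^\top w-w\|\lesssim\omega^2D_1$. Telescoping over $L$ samples gives $\|\mathbb EF^\top w-w\|\lesssim D_1/L$. The quantity to be bounded is at most $2-2\langle w,(\mathbb EF^\top)^mw\rangle$, and we telescope again. ∎

**Lemma 4 (The noise leaves).** For $m\le L/D_1$,
$$s_m:=\mathbb E\big\|F_m\cdots F_1|_{\mathcal H_0}\big\|_{\mathrm F}^2\le D_1e^{-m/(2H)}+C .$$
This also holds under pure noise.

*Proof.* Let $P_\ell$ project the first factor of $\mathcal H_\ell$ onto $u_\ell^\perp$. Under pure noise, take $P_\ell=I$. Define
$$\Lambda=\bigoplus_\ell\Lambda_\ell,\qquad\Lambda_\ell=2^\ell P_\ell+2^H(I-P_\ell).$$
We first show that
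$$\mathbb EF^\top\Lambda F\preceq(1+CD_1/L)\Lambda.\tag{3}$$

Fix $\ell$ and put $\alpha=2^\ell$. On the three registers, let $\hat P=P_\ell\oplus P_\ell\oplus0$. On the range of $\hat P$, the matrix $U_0$ is a plain rotation between $a_\ell$ and $c$, and $U_0^L$ exchanges them up to sign. Set
$$\begin{aligned}Z_t&=(U_0^{L-t})^\top(P_\ell\oplus0\oplus0)U_0^{L-t},\\ X_t&=2^H(I-P_\ell)\oplus2^H(I-P_\ell)\oplus\Lambda_{\ell+1}+\alpha Z_t+\alpha\tfrac{L-t}{2L}\hat P .\end{aligned}$$
Then $X_L\succeq\Lambda_\ell\oplus0\oplus\Lambda_{\ell+1}$, and $X_0\preceq\Lambda_\ell\oplus\Lambda_{\ell+1}$ on the subspace $c=0$. The direct sum in $X_t$ commutes with $U_0$, so
$$U_0^\top X_{t+1}U_0=X_t-\tfrac{\alpha}{2L}\hat P .$$

Gaussian averaging takes partial traces. It gives $\mathbb EG_1^\top X_tG_1=\kappa_cI_c+\kappa_eI_e$ for scalars satisfying
$$\kappa_c\le D_2\min(3\alpha,2^H),\qquad\kappa_e\le\tfrac32\alpha D_1+2^H\le2\alpha D_1 .$$
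Here we used $2\alpha\le2^H\le D_1/2$. Thus $\mathcal L(X_t)$ commutes with $\hat P$. It is negative semidefinite off the range of $\hat P$, and has norm at most $5\alpha D_2$ on that range.

Since $5\omega^2D_2\le1/(2L)$, equation (2) gives
$$\mathbb EU^\top X_{t+1}U\preceq X_t+C2^H\omega^3D_2I .$$
As $U$ is orthogonal, the errors add up to $O(D_1/L)I$. Since $I\preceq\Lambda$, this proves (3).

Next, the noiseless filter at level $\ell$ removes $P_\ell a_\ell$ entirely. By (2), noise changes the expected squared norm by $O(D_2/L)\|a\|^2$. Also,
$$\|a\|^2-\sum_{\ell<H}\|P_\ell a_\ell\|^2\le2^{-H}\langle a,\Lambda a\rangle .$$
Averaging over $\ell$ therefore gives
$$\mathbb E\|Fa\|^2\le\big(1-\tfrac1{2H}\big)\|a\|^2+\tfrac1H2^{-H}\langle a,\Lambda a\rangle .$$
Apply this to the columns of $F_m\cdots F_1|_{\mathcal H_0}$. Using (3) and $\operatorname{tr}\Lambda_0\le2D_1\le8\cdot2^H$, we obtain $s_{m+1}\le(1-\frac1{2H})s_m+C/H$. Finally, $s_0=D_1$. ∎

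### C.3 Measuring Overlaps

Take $b$ from Lemma 2, and set
$$R=\big\lceil\min\{(D_1/d^s)^{1/2},(D_2/d^s)^{1/3}\}\big\rceil,\qquad L=\big\lceil\max(D_2,RD_1)\log^{C_2}d\big\rceil .$$
Then one run uses $\widetilde O(RL)=\widetilde O(d^{\nu(s)})$ samples, and $R^2L\ge d^{k-s}\log^{C_2}d$.

**Lemma 5.** Fix $C_1$ and take $C_2$ large enough. Run Algorithm 1 on at most $2d$ probes, each with $\|g\|^2\le D_2\log^{C_1}d$. Use a budget
$$\mathcal E\ge\sum_g\big(2\langle g,w_1\rangle^2+1+d^s\|g\|^2/D_2\big).$$
The run needs $\widetilde O(\mathcal E)$ qubits in addition to the probe descriptions. With probability $1-O(\log^{-2}d)$, there is $\mu\in[1/\log d,1]$ such that every probe satisfies
$$\big|\hat m(g)-\mu|\langle g,w_1\rangle|\big|\le\log d .$$
Under pure noise, the same holds with $w_1=0$.

*Proof.* By linearity, the final parameter is $\langle g,w_1\rangle\mathbf y+\zeta$, where
$$\mathbf y=\frac1R\sum_{j\le R}F_{R+m_0}\cdots F_jw_0 .$$
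The signal part has norm at most $|\langle g,w_1\rangle|$ at all times. By Lemma 3,
$$\mathbb E\big|\langle w,\mathbf y\rangle-(H+1)^{-1/2}\big|\le\log^{-3}d .$$
So $\mu=\|\mathbf y\|$ lies in the stated interval with the required probability.

Let $\Xi=\sum_{j\le R}\|F_{j+m_0-1}\cdots F_j|_{\mathcal H_0}\|_{\mathrm F}^2$. By Lemma 4 and Markov's inequality, $\Xi\le R\log^2d$ with probability $1-O(\log^{-2}d)$.

Condition on the filters. The noise part is then a centered Gaussian vector at every time. Each pump round injects covariance $\|g\|^2I_{\mathcal H_0}/(R^2L)$, and all later maps are contractions. The trace of the covariance is therefore at most
$$\frac{\|g\|^2}{R^2L}\big((m_0+1)D_1+\Xi\big)\ \text{ at all times},\qquad\frac{\|g\|^2}{R^2L}\,\Xi\ \text{ at the end}.$$
Gaussian concentration, with a union bound over times and probes, costs a factor $C\log d$. For large $C_2$, the total squared norm stays below $\mathcal E$, and each final noise vector has norm at most $1$.

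Apply Lemma 1, noting that the logarithm of the dimension is $O(\log^2d)$. A Poisson variable $X$ satisfies $\mathbb P(|\sqrt X-\sqrt{\mathbb EX}|>u)\le2e^{-u^2}$, which finishes the proof. ∎

## D Proof of Theorem 1

**Detection.** Use 20 independent probes $g=(\log^3d)\varsigma$. Here $\varsigma\in\{\pm1\}^{D_2}$ has 4-wise independent coordinates and a seed of $O(\log d)$ bits.

The overlap $\langle\varsigma,w_1\rangle$ has second moment $1$ and fourth moment at most $3$. By Paley–Zygmund, some probe has $|\langle\varsigma,w_1\rangle|\ge1/2$ with probability at least $0.98$. All squared overlaps are at most $\log d$ with probability $1-o(1)$. So Lemma 5 applies with $\mathcal E=\widetilde O(d^s)$. Report a signal if some $\hat m(g)$ exceeds $\log d$.

**Recovery.** Let $B=[k]\setminus A_0$, so that $w_1=v_B$, and put $K=\log^4d$. At stage $t$ we hold unit vectors $g_i$, $i\in B$, with
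$$K^{-1}\sqrt{t/d}\le|\langle g_i,v_i\rangle|\le K\sqrt{t/d}.\tag{4}$$
We pass from $t$ to $t'=\min(2t,d)$ by updating each $i$ from the old vectors.

Partition $[d]$ into $t'$ nearly equal blocks. Let $z_j$ be a uniform unit vector supported on block $j$, and set $y_j=\langle z_j,v_i\rangle$. Then $\|y\|^2$ is a convex combination of squared coordinates of uniform unit vectors in dimension $\Theta(d/t')$. By convexity,
$$\mathbb E\|y\|^2\lesssim t'/d,\qquad\mathbb E\|y\|^{-1/2}\lesssim(d/t')^{1/4}.$$
Hence $\|y\|\sqrt{d/t'}\in[2/K,K]$ with probability $1-O(\log^{-2}d)$. The same estimate shows that uniform random vectors satisfy (4) at $t=1$.

For $j\in[t']$, use the probes
$$g_j^\pm=K^{k+2}\sqrt d\,(d/t)^{(b-1)/2}\,\big(g_i/\sqrt t\pm z_j\big)\otimes\bigotimes_{i'\in B\setminus\{i\}}g_{i'} .$$
Their squared norms are $\widetilde O(D_2/t^{b-1})$. Put $y_0=\langle g_i,v_i\rangle/\sqrt t$. The overlaps with $w_1$ are a common multiple of $y_0\pm y_j$, and their squares sum to $\widetilde O(t)$. Since $b\ge2$, a budget of $\widetilde O(d+d^s)$ suffices. Lemma 5 gives
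$$\hat m(g_j^\pm)=\varrho\,|y_0\pm y_j|+O(\log d),\qquad\varrho\ge K^2\sqrt d/\log d .$$

Set $\hat y_j=\hat m(g_j^+)^2-\hat m(g_j^-)^2$. As $\varrho|y_0|\ge\log d$,
$$\frac{\|\hat y-4\varrho^2y_0y\|}{4\varrho^2|y_0|\,\|y\|}\lesssim\frac{\log d}{\varrho}\Big(\frac{\sqrt{t'}}{\|y\|}+\frac1{|y_0|}\Big)\lesssim\log^{-2}d .$$
The new vector $g_i=\sum_j\hat y_jz_j/\|\hat y\|$ therefore has overlap $(1-o(1))\|y\|$ with $v_i$, up to sign. This restores (4). At $t'=d$ we have $\|y\|=1$, so $v_i$ is recovered.

Exchange $A_0$ and $A_1$ to recover the remaining factors. There are $O(\log d)$ runs, so the total failure probability is $o(1)$. The classical vectors take $\widetilde O(d)$ bits when rounded to accuracy $d^{-10k}$, which affects none of the estimates. ∎

## E Supplementary Setup and Technical Lemmas

### E.1 Families and Channels

Fix an algorithm with $S=\lfloor d^s\rfloor$. We may assume that $N\le2n$ and that $N$ is a power of two. Draw $\sigma$ uniformly from $\{\pm1\}^{k\times d}$ and put $v_i=\sigma_i/\sqrt d$.

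A *family* is a function of $\sigma$ whose values are Hermitian operators on the memory. It is *bounded* if its values have norm at most $1$. A *vector* is a function of $\sigma$ with values in the memory space, possibly tensored with an auxiliary space. Vectors carry the $L^2$ norm. Let $\Pi_r$ project onto Fourier degree at most $r$ in $\sigma$. Regarding a family as a multiplication operator on vectors, define
$$\langle O,q\rangle=\mathbb E_\sigma\operatorname{tr}(Oq),\qquad|O|_r=\|\Pi_rO\Pi_r\| .$$
Also write $Q\circ\rho=(Q\rho+\rho Q)/2$ and $\|Q\|_\rho^2=\langle Q^2,\rho\rangle$.

We use two standard facts. Hypercontractivity gives $\|h\|_{L^4}\le3^{r/2}\|h\|_{L^2}$ for vectors of degree at most $r$ [OD14]. The Kadison–Schwarz inequality gives $(\Phi^*O)^2\preceq\Phi^*(O^2)$ for the adjoint of a channel.

For standard Gaussian $x$, let
$$\Phi_t^0=\mathbb E\Phi_{t,x},\qquad\Phi_t^\theta=\mathbb E\Phi_{t,x+\lambda\theta},\qquad\Delta_t=\Phi_t^\theta-\Phi_t^0 .$$
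Subscripts $I=(I^-,I^+]$ denote compositions over an interval. A sequence $\rho_t$ always denotes a positive family evolving under $\Phi^0$.

Given a bounded $O$ at the end of an interval $J$, put $O_t=\Phi^{\theta*}_{(t,J^+]}O$. For $I\subset J$, define
$$\Gamma_I=\Phi_I^{\theta*}(O_{I^+}^2)-O_{I^-}^2,\qquad\gamma(I)=\sum_{t\in I}\langle\Gamma_{\{t\}},\rho_{t-1}\rangle .$$
Each $\Gamma_I$ is positive and bounded. Telescoping gives
$$\operatorname{adv}_J(O):=\langle O,\Phi_J^\theta\rho_{J^-}-\rho_{J^+}\rangle=\sum_{t\in J}\langle O_t,\Delta_t\rho_{t-1}\rangle .$$

For families $u_t$, write $u_I=\sum_{t\in I}\Phi^0_{(t,I^+]}u_t$. If $J$ is dyadic and $a\le|J|$ is a power of two, merging adjacent intervals gives
$$\sum_{t\in J}\langle O_t,u_t\rangle=\sum_{|I|=a}\langle O_{I^+},u_I\rangle+\sum_{(I,I')}\langle O_{I^+}-\Phi^{0*}_{I'}O_{I'^+},u_I\rangle.\tag{5}$$
The last sum runs over the left and right halves of the dyadic subintervals of length at most $a$.

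### E.2 Linearizing One Sample

Write $x=(y+z)/\sqrt2$ with independent standard Gaussians $y,z$. Shift $z$ along $\theta$, differentiate in a shift of $y$, and integrate. This gives
$$\Delta_t=\mathbb E\big[\xi(z)\langle\theta,y\rangle\Phi_{t,x}\big],\qquad\xi(z)=\sum_{j\ge1}\frac{(\sqrt2\lambda)^j}{j!}\mathrm{He}_{j-1}(\langle\theta,z\rangle).\tag{6}$$
The full series equals $\int_0^{\sqrt2\lambda}e^{u\langle\theta,z\rangle-u^2/2}du$. Keeping only $j\le p$ gives $\Delta_t^{(p)}$, the Taylor polynomial of order $p$ in $\lambda$. With or without truncation, every fixed moment of $\xi$ is bounded. We write $\xi_t=\xi(z_t)$.

**Lemma 6 (Truncation).** For each fixed $r$ there is a fixed $p$ with the following property. If $O$ is bounded, $\deg q\le r$ and $\mathbb E_\sigma\|q\|_1\lesssim1$, then $|\langle O,(\Delta_t-\Delta_t^{(p)})q\rangle|\lesssim n^{-2}$.

*Proof.* Expand $q$ in its $O(d^r)$ Fourier characters and absorb each character into $O$. It then suffices to treat constant $q$.

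Put $m=p+1$ and split $x$ into $m+1$ independent Gaussian parts. Place one derivative on each of $x_1,\dots,x_m$, and place the shift on $x_0$. The Taylor remainder is at most $C\sup\mathbb E\|Z\|$, where
$$Z=\mathbb E_\sigma\Big[\ell_\theta(x_0)\prod_{i=1}^m\langle\theta,x_i\rangle\,O\Big].$$
Here $\ell_\theta$ is the likelihood ratio of a bounded shift along $\theta$, and the supremum is over that shift.

Condition on $x_0$ and apply Wick's formula. There are at most $(2S)^S$ pairings of $2S$ points, so Jensen's inequality gives
$$\mathbb E\operatorname{tr}Z^{2S}\le\Big(2(2S)^m\,\mathbb E_{\sigma,\sigma'}\ell_\theta\ell_{\theta'}|\langle\theta,\theta'\rangle|^m\Big)^S\le\Big(C(S/\sqrt n)^m\,\mathbb E_\sigma\ell_\theta^2\Big)^S .$$
Thus $\mathbb E\|Z\|\lesssim d^{(s-k/2)m/2}$. Since $s<k/2$, a large fixed $m$ suffices. ∎

### E.3 Gaussian Block Matrices

**Lemma 7.** Let $Y_\beta$ be independent standard Gaussian $m_1\times m_2$ matrices, and let $M_\beta$ be Hermitian $m\times m$ matrices. Put
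$$F=\sum_\beta Y_\beta\otimes M_\beta,\qquad\mathsf V=\sum_\beta M_\beta^2,\qquad K=m_1+m_2+\log m .$$

(a) $\mathbb E\|F\|^2\lesssim K\|\mathsf V\|$.

(b) For $\phi,\phi'$ of norm $O(1)$, depending arbitrarily on $Y$,
$$|\mathbb E\langle\phi,F\phi'\rangle|\lesssim\sqrt{K\log n\;\mathbb E\big(\langle\phi,\mathsf V\phi\rangle+\langle\phi',\mathsf V\phi'\rangle\big)}+n^{-10}\sqrt{K\|\mathsf V\|}.$$

*Proof.* (a) Buchholz [Buc01] showed that, for each pairing of $2p$ positions, the sum of $\operatorname{tr}(M_{\beta_1}\cdots M_{\beta_{2p}})$ over indices equal within pairs has modulus at most $\operatorname{tr}\mathsf V^p$. The Wick weights contributed by $Y$ are nonnegative. Hence
$$\mathbb E\operatorname{tr}(FF^*)^p\le\operatorname{tr}\mathsf V^p\cdot\mathbb E\operatorname{tr}(YY^\top)^p\le mm_1\big(C\|\mathsf V\|(m_1+m_2+p)\big)^p .$$
Take $p=\lceil\log(2mm_1)\rceil$.

(b) Let $j_0=\lceil10\log_2n\rceil$. For $j<j_0$, let $P_j$ project onto the eigenvalues of $\mathsf V$ in $(4^{-j-1},4^{-j}]\|\mathsf V\|$. Let $P_{j_0}$ project onto the rest. Then $F=\sum_j(P_jFP_{\ge j}+P_{>j}FP_j)$, so
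$$|\langle\phi,F\phi'\rangle|\lesssim\sum_j\|P_{\ge j}FP_{\ge j}\|\,(\|P_j\phi\|+\|P_j\phi'\|).$$
Apply (a) to each compression, and then Cauchy–Schwarz. ∎

### E.4 Splitting Multiplication by the Signal

Let $\partial_{i,e}$ be the discrete derivative that deletes $\sigma_{i,e}$ from a Fourier character and annihilates characters not containing it. Multiplication by $\sigma_{i,e}$ equals $\partial_{i,e}+\partial_{i,e}^*$.

For $f\in[d]^k$ and $A\subset[k]$, put $\partial_{f_A}=\prod_{i\in A}\partial_{i,f_i}$. On vectors of fixed bounded degree, $\sum_{f_A}\|\partial_{f_A}h\|^2\lesssim\|h\|^2$. Consequently,
$$\theta_f=\sum_A\Theta_f^A,\qquad\Theta_f^A=n^{-1/2}\partial^*_{f_{A^c}}\partial_{f_A},\qquad\sum_f\|\Theta_f^Ah\|^2\lesssim d^{-|A|}\|h\|^2.\tag{7}$$

For a family $M$, let $M_{f_B}$ be the operator obtained by applying $X\mapsto[\partial_{i,f_i},X]$ for every $i\in B$.

**Lemma 8.** Each $M_{f_B}$ is self-adjoint, and
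$$M\Theta_f^A=n^{-1/2}\sum_{B\sqcup C=A^c}\partial_{f_C}^*M_{f_B}\partial_{f_A}.\tag{8}$$
If $\deg h\le r$, then
$$\sum_{f_B}\|\Pi_rM_{f_B}h\|^2\lesssim\sum_{B'\subset B}\sum_{f_{B'}}\|\Pi_{r+k}M\partial_{f_{B'}}h\|^2\lesssim|M|_{r+k}^2\|h\|^2.\tag{9}$$

*Proof.* If a self-adjoint $X$ commutes with $\partial+\partial^*$, then $[\partial,X]=[X,\partial^*]=[\partial,X]^*$. Thus $X\partial^*=\partial^*X+[\partial,X]$. Operators belonging to different factors commute, so we may iterate this over the factors. This proves the first two claims.

For (9), expand $M_{f_B}$ into the terms $\pm\partial_{f_{B\setminus B'}}M\partial_{f_{B'}}$, and sum over the derivatives on the left. ∎

Fix $r$ and a truncation order $p$, and set $r'=r+kp$. For a partition $A\sqcup B\sqcup C=[k]$, define
$$F_I^{A,C}(X)=n^{-1/2}\sum_{t\in I}\sum_fy_{t,f}\,\Pi_r\partial_{f_C}^*(\xi_tX)_{f_B}\partial_{f_A}\Pi_r .$$
By hypercontractivity, $|\xi_tX|_{r+k}\lesssim\|\xi_t\|_{L^4(\sigma)}|X|_{r'}$.

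Condition on the $z_t$. Apply Lemma 7(a) with $\beta=(t,f_B)$ and Gaussian matrices indexed by $(f_C,f_A)$. Together with (9), this gives
$$\mathbb E\|F_I^{A,C}(X)\|^2\lesssim|I|\,\frac{d^{|A|}+d^{|C|}+S}{n}\,|X|_{r'}^2.\tag{10}$$

### E.5 Charging Terms to the Variance of the Test

**Lemma 9.** Let $\psi$ be a vector whose reduced state on the memory is $\rho_{t-1}$. Let $h_f$ be vectors. Assume that none of these depends on sample $t$. Then
$$\Big|\mathbb E\Big\langle\psi,\ \xi_t\,\Phi_{t,x}^*(O_t)\sum_fy_fh_f\Big\rangle\Big|^2\lesssim\gamma(\{t\})\sum_f\|h_f\|^2 .$$

*Proof.* Since $\mathbb Ey=0$, we may subtract $O_{t-1}$ from $\Phi^*_{t,x}(O_t)$. Let $\ell_\theta(x)$ be the likelihood ratio of one sample. Kadison–Schwarz gives
$$\mathbb E_x\,\ell_\theta(x)\big(\Phi_{t,x}^*O_t-O_{t-1}\big)^2\preceq\Gamma_{\{t\}} .$$
For each $\sigma$, bounded moments give $\mathbb E\,\xi_t^2\ell_\theta^{-1}\|\sum_fy_fh_f(\sigma)\|^2\lesssim\sum_f\|h_f(\sigma)\|^2$. Apply Cauchy–Schwarz with weight $\ell_\theta$. ∎

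The variance $\gamma$ is measured along the noise evolution, where it need not be bounded a priori. The next lemma removes it from our estimates.

**Lemma 10.** Suppose $\mathbb E_\sigma\operatorname{tr}\rho_t\lesssim1$ on a dyadic interval $J_0$. Suppose also that every dyadic $J\subset J_0$ and every bounded $O$ satisfy
$$\operatorname{adv}_J(O)\le\sqrt{\kappa|J|\big(\gamma(J)+\langle O^2,\rho_{J^+}\rangle\big)}+\kappa|J|.\tag{11}$$
Then $|\operatorname{adv}_{J_0}(O)|\lesssim\sqrt{\kappa|J_0|}\,\log n$ for every bounded $O$.

*Proof.* Put $\tau_I=\Phi_I^\theta\rho_{I^-}$ and
$$\beta(I)=\max_{O\text{ bounded}}\big\{2\operatorname{adv}_I(O)-\langle O^2,\tau_I+\rho_{I^+}\rangle\big\}.$$
Testing scalar multiples of $O$ shows that $|\operatorname{adv}_I(O)|\lesssim\sqrt{\beta(I)}$. Testing multiples of a positive bounded $\Gamma$ shows that
$$\big|\langle\Gamma,\tau_I\rangle^{1/2}-\langle\Gamma,\rho_{I^+}\rangle^{1/2}\big|^2\le\beta(I).\tag{12}$$

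Choose a dyadic $J$ maximizing $\beta(J)/|J|$, and an $O$ attaining $\beta(J)$. Let $g_a=\sum_{|I|=a}\langle\Gamma_I,\rho_{I^-}\rangle$, summed over dyadic $I\subset J$. For adjacent halves, $\Gamma_{I\cup I'}=\Gamma_I+\Phi_I^{\theta*}\Gamma_{I'}$. By (12), Minkowski's inequality and the choice of $J$,
$$\sqrt{g_a}\le\sqrt{g_{2a}}+\sqrt{\beta(J)} .$$
Since $g_1=\gamma(J)$ and $g_{|J|}\le\langle O^2,\tau_J\rangle$, we obtain
$$\sqrt{\gamma(J)}\le\langle O^2,\tau_J\rangle^{1/2}+C\log n\sqrt{\beta(J)} .$$
Insert this into (11), and complete the two squares in the definition of $\beta(J)$. The result is
$$\beta(J)\lesssim\kappa|J|+\log n\sqrt{\kappa|J|\beta(J)} .$$
Thus $\beta(J)/|J|\lesssim\kappa\log^2n$, and the same bound holds for $J_0$. ∎

## F Proof of Theorem 2

Put $D=d^{\lceil k/2\rceil}$ and $\iota=S/n$. We first show that much fewer than $D$ samples have little effect on any low-degree input. We then bound the first-order effect of a block of samples, and follow it over longer intervals.

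### F.1 Short Intervals

**Lemma 11.** For fixed $r$, every dyadic $J$ and every bounded $O$ satisfy
$$|\Phi_J^{\theta*}O-\Phi_J^{0*}O|_r\lessapprox\sqrt{|J|/D}.$$

*Proof.* Let $\mu_r$ be the least constant for which the left side is always at most $\mu_r\sqrt{|J|/D}$. Trivially, $\mu_r\le2\sqrt D$. We prove that
$$\mu_r^2\le(1+\mu_{r'})\operatorname{polylog}d\tag{13}$$
for a fixed $r'$ depending on $r$. Iterating (13) a fixed number $m$ of times gives $\mu_r\le D^{2^{-m-1}}\operatorname{polylog}d$, which proves the lemma.

Take a unit vector $h$ of degree at most $r$. Start the noise evolution from
$$\rho=\sum_U(\partial_Uh)(\partial_Uh)^*\qquad\text{or from}\qquad\rho+hh^*,$$
where $U$ ranges over subsets of $[k]\times[d]$. It suffices to bound the advantage for both starting families and subtract.

Each family has mean trace $O(1)$ and a purification $\psi$ of degree at most $r$, obtained by storing $U$ in an auxiliary register. For every $A$, the reduced states of the vectors $\partial_{f_A}\psi$ sum to at most $C$ times that of $\psi$, pointwise in $\sigma$. This *closure property* is preserved by the noise evolution. We dilate the channels to isometries, which commute with all operators acting on $\sigma$.

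We verify (11). Truncate (6) using Lemma 6. Two disjoint sets cannot both have more than $k/2$ elements, so (8) gives
$$M\theta_f=\sum_{|A|>k/2}\big(M\Theta_f^A+\Theta_f^{A*}M\big)+n^{-1/2}\sum_{|A|,|C|\le k/2}\partial_{f_C}^*M_{f_B}\partial_{f_A}.$$
By (7) and Lemma 9, the first sum contributes $O(\sqrt{|J|\gamma(J)/D})$ to the advantage.

The second sum defines families $u_t$, by duality with the observable. If $\psi_x$ is the purification at time $I^+$ given the samples in $I$, then
$$\langle X,u_I\rangle=\sum_{|A|,|C|\le k/2}\mathbb E\langle\psi_x,F_I^{A,C}(X)\psi_x\rangle .$$
Since $d^{|A|}+d^{|C|}+S\lesssim n/D$, equation (10) yields
$$|\langle X,u_I\rangle|\lesssim|X|_{r'}\sqrt{|I|/D}.\tag{14}$$

For bounded $O$, use Lemma 7(b) instead. By (9), its quadratic forms are at most
$$C\sum_{t\in J}\sum_{A}\sum_{f_A}\mathbb E\|\xi_tO\,\partial_{f_A}\psi_x\|^2 .$$
Each truncated $\xi_t$ is a fixed polynomial in a standard Gaussian. It is therefore polylogarithmic outside an event of probability $n^{-30}$. The closure property now gives
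$$|\langle O,u_J\rangle|\le\operatorname{polylog}d\,\sqrt{|J|\langle O^2,\rho_{J^+}\rangle/D}+O(n^{-2}).$$

Apply (5) with $a=|J|$. By (14), each pair $(I,I')$ contributes $O(\mu_{r'}|I|/D)$. Thus (11) holds with $\kappa=(1+\mu_{r'})D^{-1}\operatorname{polylog}d$. Lemma 10 gives (13). ∎

### F.2 First-Order Information

From now on, $\rho_t$ is the actual memory state under pure noise. It does not depend on $\sigma$.

**Lemma 12.** Let $q_t=\Delta_t^{(p)}\rho_{t-1}$, with $p$ fixed or $p=\infty$. Then $q_I=Q\circ\rho_{I^+}$ for a family $Q$ of degree at most $kp$ satisfying $\|Q\|^2_{\rho_{I^+}}\lesssim|I|\iota$.

*Proof.* Define
$$\mathcal I(q,\rho)=\sup_X\{2\operatorname{tr}Xq-\operatorname{tr}\rho X^2\}.$$
This is jointly convex, and it is a quadratic form in $q$ where finite. In that case it equals $\operatorname{tr}\rho Q^2$, where $q=Q\circ\rho$ and $Q$ depends linearly on $q$. So it suffices to bound $\mathbb E_\sigma\mathcal I(q_I,\rho_{I^+})$.

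Condition on the $z_t$. Let $\rho(y)$ be the memory state at time $I^+$, and put $q_{t,f}=\mathbb E[y_{t,f}\rho(y)]$. If measuring $X$ gives the outcome $o$, then
$$2\operatorname{tr}Xq_{t,f}-\operatorname{tr}(\mathbb E\rho(y))X^2\le\mathbb E\big(\mathbb E[y_{t,f}\mid o]\big)^2\le2I(y_{t,f};o).$$
The last step is the Gaussian entropy inequality, with information measured in nats. By data processing, superadditivity for independent inputs, and Holevo's bound (as in [Nay99]),
$$\sum_{t,f}\mathcal I\big(q_{t,f},\mathbb E\rho(y)\big)\le2S .$$

Conditionally, $q_I=\sum_t\xi_t\sum_f\theta_fq_{t,f}$. Hölder's inequality, hypercontractivity and $\mathbb E\theta\theta^\top=I/n$ bound its mean information by $C\iota\sum_t\|\xi_t\|^2_{L^4(\sigma)}$. Average over the $z_t$ and use convexity. ∎

### F.3 Transport over Long Intervals

Set
$$\kappa=d^{-\nu(s)},\qquad W=\iota^2/\kappa^3,$$
and let $L$ be a power of two comparable to $\iota/\kappa^2$. Call $A\subset[k]$ *large* if $d^{|A|}\ge W$, and *small* otherwise. Then
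$$\iota\le\kappa,\qquad\iota^3\le D\kappa^4,\qquad(d^{|A|}+S)\,\iota/n\lesssim\kappa^2\quad\text{for small }A.\tag{15}$$
The first two bounds follow from Lemma 2. For the third, put $b=k-|A|$. Smallness implies $(3k-b-2s)/3<\nu(s)$. The definition of $\nu$ then forces $(k+b-s)/2\ge\nu(s)$, which gives $d^{|A|}\iota/n\le\kappa^2$. The remaining term is $S\iota/n=\iota^2$.

Fix $r$. For a family $Q$ at time $J^-$, write
$$\operatorname{err}_J(Q)=\langle O_{J^-}-\Phi_J^{0*}O_{J^+},\ Q\circ\rho_{J^-}\rangle .$$
Below, $\|Q\|$ means $\|Q\|_\rho$ at the time to which $Q$ belongs.

**Lemma 13.** Let $J$ be dyadic with $|J|\le D$. Let $Q$ and $Q'$ be families of degree at most $r$ at times $J^-$ and $J^+$, with $\|Q\|\lesssim1$. Put
$$\delta=\|Q\|^2-2\langle Q',\Phi_J^0(Q\circ\rho_{J^-})\rangle+\|Q'\|^2 .$$
Then $\delta\ge0$, and
$$|\operatorname{err}_J(Q)|\lessapprox\|Q\|\sqrt{|J|\gamma(J)/W}+\sqrt{|J|}\,Z+|J|\kappa,\qquad Z=\kappa\sqrt{\delta/\iota}+\sqrt\iota\,|Q'|_{r+k}.$$

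*Proof.* Let $\psi$ purify $\rho_{J^-}$. Let $V_t$ be the isometry dilating the updates in $(J^-,t]$, given the samples. Put
$$Q_t'=\Phi^{0*}_{(t,J^+]}Q',\qquad e_t=V_tQ\psi-Q_t'V_t\psi .$$
Expanding the square and using Kadison–Schwarz gives $\mathbb E\|e_t\|^2\le\delta$. Complete contractivity gives $|Q_t'|_{r+k}\le|Q'|_{r+k}$.

Let $\bar q_t=\Phi^0_{(J^-,t]}(Q\circ\rho_{J^-})$. Then $\operatorname{err}_J(Q)=\sum_t\langle O_t,\Delta_t\bar q_{t-1}\rangle$. Truncate by Lemma 6 and split $\theta_f$ by (7).

For large $A$, apply Lemma 9 with $h_f=\Theta_f^AV_{t-1}Q\psi$, regarding the earlier samples as an auxiliary register. This gives the first term of the bound.

For small $A$, let
$$u_t=\mathbb E\Big[\xi_t\sum_fy_{t,f}\,\Phi_{t,x_t}(\Theta_f^A\bar q_{t-1})\Big].$$
Take $I\subset J$ and $t=I^+$. The vector $V_t\psi$ is constant in $\sigma$, so the terms of (8) with $C\ne\emptyset$ vanish. Hence
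$$\langle X,u_I\rangle=\operatorname{Re}\mathbb E\big\langle V_t\psi,\ F_I^{A,\emptyset}(X)\,(e_t+Q_t'V_t\psi)\big\rangle .$$
By (10) and (15), the part containing $e_t$ is $O(|X|_{r'}\kappa\sqrt{|I|\delta/\iota})$.

For the other part, $\partial_{f_A}Q_t'\Pi_0=(Q_t')_{f_A}\Pi_0$. The relevant operator is therefore
$$n^{-1/2}\sum_{t'\in I}\sum_fy_{t',f}\,\Pi_0(\xi_{t'}X)_{f_{A^c}}\Pi_r(Q_t')_{f_A}\Pi_0 .$$
Both commutator factors are self-adjoint and satisfy (9). So (9) bounds the sums of squares of the coefficients in either order of multiplication. Apply Lemma 7(a) with scalar Gaussians to the Hermitian dilation. The expected norm is $O(\sqrt{|I|\iota}\,|X|_{r'}|Q'|_{r+k})$. We have shown that
$$|\langle X,u_I\rangle|\lesssim|X|_{r'}\sqrt{|I|}\,Z .$$

Apply (5) with $a=|J|$, and use Lemma 11 for each pair. This gives
$$\Big|\sum_t\langle O_t,u_t\rangle\Big|\lessapprox Z\sqrt{|J|}+Z|J|/\sqrt D\lesssim Z\sqrt{|J|}.\qquad∎$$

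**Lemma 14.** Let $J$ be dyadic with $|J|\le L$. If $\deg Q\le r$ and $\|Q\|^2\lesssim|J|\iota$, then
$$|\operatorname{err}_J(Q)|\lessapprox\sqrt{\kappa|J|\gamma(J)}+\kappa|J| .$$

*Proof.* We have $\|Q\|^2\lesssim\iota^2/\kappa^2\le1$ and $\|Q\|^2/W\lesssim\kappa$. If $|J|\le D$, apply Lemma 13 with $Q'=0$.

Otherwise, split $J$ into dyadic intervals $J_1,\dots,J_m$ of equal length in $(D/2,D]$. Consider the compact, convex, symmetric set
$$\mathcal K=\{Q':\ \deg Q'\le r,\ |Q'|_{r+k}\le\iota/\kappa\}.$$
Start with $Q_0=Q$. Given $Q_{i-1}$, put $\hat q_i=\Phi^0_{J_i}(Q_{i-1}\circ\rho_{J_i^-})$. Let $Q_i\in\mathcal K$ minimize the quantity $\delta$ of Lemma 13, and call the minimum $\delta_i$. Define
$$\chi_i=\hat q_i-Q_i\circ\rho_{J_i^+},\qquad h_i=\langle Q_i,\chi_i\rangle .$$
Optimality gives $|\langle Q',\chi_i\rangle|\le h_i$ for all $Q'\in\mathcal K$. Direct expansion gives $\delta_i+2h_i=\|Q_{i-1}\|^2-\|Q_i\|^2$. Hence
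$$\sum_i(\delta_i+2h_i)\lesssim|J|\iota.\tag{16}$$

We next note that the part $X^{\le r}$ of degree at most $r$ of a bounded family satisfies $|X^{\le r}|_{r+k}\lesssim1$. Indeed, let $\mathsf T_u$ be the noise operator on the cube. Then $u\mapsto\Pi_{r+k}(\mathsf T_uX)\Pi_{r+k}$ is a polynomial of degree at most $2(r+k)$, with norm at most $1$ on $[0,1]$. Its coefficients are therefore bounded by a constant.

Since $\deg\chi_i\le r$, it follows that $|\langle X,\chi_i\rangle|\lesssim h_i\kappa/\iota$ for every bounded $X$. Discarding $\chi_i$ after each interval thus gives
$$|\operatorname{err}_J(Q)|\le\sum_i|\operatorname{err}_{J_i}(Q_{i-1})|+C\frac\kappa\iota\sum_ih_i .$$
By Lemma 13, Cauchy–Schwarz and (16), the right side is
$$\lessapprox\sqrt{\kappa|J|\gamma(J)}+\kappa|J|+\frac{|J|}{\kappa}\sqrt{\iota^3/D}.$$
The last term is at most $\kappa|J|$ by (15). ∎

### F.4 Completing the Proofs

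**Proof of Theorem 2.** Take a dyadic $J$ and a bounded $O$. By Lemma 6, we may replace $\Delta_t\rho_{t-1}$ by $q_t=\Delta_t^{(p)}\rho_{t-1}$ for a fixed $p$. Apply (5) with $a=\min(L,|J|)$.

Lemma 12 bounds the first sum in (5). If $|J|\le L$, the bound is $C\sqrt{|J|\iota\langle O^2,\rho_{J^+}\rangle}$, and $\iota\le\kappa$. Otherwise the bound is $C|J|\sqrt{\iota/L}\lesssim\kappa|J|$.

Lemmas 12 and 14, with $r=kp$, bound each term of the second sum. Each dyadic scale contributes $\lessapprox\sqrt{\kappa|J|\gamma(J)}+\kappa|J|$.

So (11) holds with $d^\epsilon\kappa$ in place of $\kappa$, for every fixed $\epsilon>0$ and all large $d$. Lemma 10 gives
$$|\operatorname{adv}_{(0,N]}(O)|\lessapprox\sqrt{Nd^{-\nu(s)}} .$$

A successful detector supplies a bounded $O$ with advantage at least $1/3$. For recovery, let $O$ be the measurement operator of the event $|\langle\hat v_1,v_1\rangle|\ge1/2$. Under pure noise, this event has probability at most $4/d$ on average over $\sigma$. In both cases $N\ge d^{\nu(s)-o(1)}$. ∎

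**Proof of Corollary 1.** The quantum statement is Theorem 1 with $s=0$. For completeness, we derive the detection form of the classical bound (1).

For a classical algorithm, all states and observables may be taken diagonal. Condition on the memory value $m$ before sample $t$. Apply Lemma 12 to this one sample, with $p=\infty$, and test it against $O_t-O_{t-1}(m)$.

The likelihood ratio exceeds $e^{-C\sqrt{\log d}}$ outside an event of probability $n^{-4}$. So the second moment of this test under noise is at most $d^{o(1)}\Gamma_{\{t\}}(m)+O(n^{-4})$. Hence (11) holds with $\kappa=d^{o(1)}S/n$. Lemma 10 gives $NS\ge d^{k-o(1)}$, and the corollary follows. ∎

## References

- [AL14] J. M. Arrazola, N. Lütkenhaus. Quantum communication with coherent states and linear optics. *Phys. Rev. A* 90, 2014.
- [Ari96] E. Arimondo. Coherent population trapping in laser spectroscopy. *Progress in Optics* 35, 1996.
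- [BDJ26] A. Bouland, M. Ding, S. Jain. Exponential quantum space advantage in random data streams. arXiv:2610.03645.
- [BGM+16] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- [BHÖ20] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21, 2020.
- [Buc01] A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 2001.
- [Cam19] E. Campbell. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.* 123, 2019.
- [DH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.* 52, 2024.
- [DLF26] S. Ding, W. Lin, C. Fang. Mild over-parameterization benefits asymmetric tensor PCA. arXiv:2604.10208.
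- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- [Has20] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4, 2020.
- [HT99] U. Haagerup, S. Thorbjørnsen. Random matrices and K-theory for exact C*-algebras. *Doc. Math.* 4, 1999.
- [KPV24] J. Kallaugher, O. Parekh, N. Voronova. Exponential quantum space advantage for approximating maximum directed cut in the streaming model. *STOC*, 2024.
- [LRZ23] Q. Liu, R. Raz, W. Zhan. Memory-sample lower bounds for learning with classical-quantum hybrid memory. *STOC*, 2023.
- [MR14] A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
- [Nay99] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- [OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
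- [Par27] Fast learning requires good memory, even quantum memory: a tight time-space lower bound for parity learning. arXiv:2612.45339.
- [RS08] O. Regev, L. Schiff. Impossibility of a quantum speed-up with a faulty oracle. *ICALP*, 2008.
- [Vor26] N. Voronova. Four ways to stream: exponential separations from random order and quantum memory. arXiv:2610.06727.
- [WAS+26] Y.-X. Wang et al. Bosonic unstructured search: quantum enhancement without entanglement. arXiv:2610.17163.
- [ZZN+26] H. Zhao et al. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.
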